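\documentclass[11pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{dsfont}
\usepackage{listings}
\usepackage{hyperref}

\newtheoremstyle{break}
  {\topsep}{\topsep}%
  {\itshape}{}%
  {\bfseries}{}%
  {\newline}{}%
\theoremstyle{break}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\renewcommand{\lstlistingname}{Algorithm}
\newcommand{\DPP}{\mathrm{DPP}}

\begin{document}

\title{A triangle-inequality proof of factorization-based sampling for generic
Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Determinantal Point Processes (DPPs) are random subsets whose inclusion
probabilities are the principal minors of a kernel matrix.
Poulson~\cite{Poulson} showed that any finite DPP, with or without a Hermitian
kernel, can be sampled by Gaussian elimination: each pivot serves as the bias
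of a coin and is reduced by one if the toss fails.

Existing proofs follow the algorithm step by step and identify each pivot with
a conditional probability of the DPP.

This article gives a proof which computes no conditional probability of the
DPP. By the triangle inequality, the sampler returns each set with at most its
correct probability. Since both distributions have total mass one, they are
equal. The only facts needed about the determinant are its multilinearity and
its expression as a product of pivots.
\end{abstract}

\section{Introduction}
Determinantal Point Processes originate in Macchi's work on
fermions~\cite{Macchi}. Their finite versions describe uniform spanning trees
and domino tilings, and they are a common model for diverse subsets in machine
learning~\cite{KuleszaTaskar}.

\begin{definition}
Let $[n] = \{0, \dots, n-1\}$ and $K \in \mathbb{C}^{n \times n}$. A random
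subset $\mathbf{Y}$ of $[n]$ is a {\bf Determinantal Point Process} with
{\bf marginal kernel} $K$, written $\mathbf{Y} \sim \DPP(K)$, if
\[
  \mathbb{P}[T \subseteq \mathbf{Y}] = \det(K_T)
  \quad \text{for all } T \subseteq [n].
\]
Here $K_T$ is the principal submatrix indexed by $T$, and
$\det(K_\emptyset) = 1$.
\end{definition}

The classical sampler of Hough et al.~\cite{HoughEtAl} diagonalizes $K$ and
requires it to be Hermitian. The main theorem of Poulson (Theorem~2 of
\cite{Poulson}, restated as Theorem~\ref{main} below) is that a randomized $LU$
factorization samples from every marginal kernel and computes the likelihood of
its sample along the way. We know of two approaches to its proof.

The first uses {\em conditional kernels}. Poulson derives the kernel of a DPP
conditioned on an inclusion from a block factorization, and the kernel
conditioned on an exclusion from Bayes' rule and the matrix determinant lemma.
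An induction then shows that the trailing submatrix is always a kernel for the
undecided indices, given the decisions so far. The later accounts in
\cite{HanEtAl,EdelmanJeong} follow this approach. The DPPy
documentation~\cite{DPPy} likewise explains the sampler through the chain rule.

The second uses {\em ratios of marginals}. For Hermitian kernels, Launay,
Galerne and Desolneux~\cite{LaunayEtAl} compute the probability of any pattern
of inclusions and exclusions, and then evaluate ratios of these probabilities
with Schur's determinant formula. The most economical version we know is that
of Humeniuk and Wan~\cite[Sec.~II]{HumeniukWan}, which is phrased for
free-fermion Green's functions and needs no symmetry. Applied to
Theorem~\ref{main}, it expresses the probability of the first $j$ decisions as
a signed leading minor, for every $j$, recognizes the ratio of consecutive
minors as a Schur complement, and hence a pivot, and finishes with the chain
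rule.

There is an apparent shortcut. The probability of a given set is the modulus
of a single determinant, and that determinant is the product of the pivots. But
this says nothing about the sampler until its coin biases are known to lie in
$[0,1]$, and a priori they are only complex numbers. Both approaches above
obtain this fact by showing that the biases are conditional probabilities.

Our contribution is to show that this work can be skipped. Given any complex
``bias'' $p$, toss a coin with odds $|p| : |1-p|$. Because
$|p| + |1-p| \ge 1$, no set is then returned more often than it should be. A
comparison of total masses gives, at once, that the output has the right
distribution and that every $p$ was in $[0,1]$.

The ingredients have precedents. The coin is the one that Humeniuk and
Wan~\cite[Eq.~(9)]{HumeniukWan} use for signed quasiprobabilities, where the
normalizing constants are retained as a weight on the sample. Bounding the
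probability of a whole pivot sequence by a determinant is familiar from
Deshpande and Vempala's analysis of adaptive
sampling~\cite{DeshpandeVempala}. We are not aware of an earlier use of these
ideas to prove that the $LU$ sampler is exact.

\section{Factorization-based DPP sampling without conditioning}
We keep the notation of \cite{Poulson}. Thus $[j:k] = \{j, \dots, k-1\}$, the
submatrix of $A$ with rows $I$ and columns $J$ is $A_{I,J}$, and $A_j$ is the
$j$-th diagonal entry. For $S \subseteq [n]$, the diagonal matrix
$\mathds{1}_{S^c}$ has ones at the indices outside $S$ and zeros elsewhere.
Arithmetic is exact, and operations are counted in the field of the entries of
$K$.

The sampler is Algorithm~\ref{alg}. We write $p_j$ for the value of $A_j$ when
iteration $j$ begins and $u_j$ for its final value, so that $u_j = p_j$ if $j$
is kept and $u_j = p_j - 1$ if it is not.

\begin{lstlisting}[float=ht, frame=single, language=python, mathescape=true,
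  numbers=left, label={alg},
  caption={Poulson's sampler (Algorithm 1 of \cite{Poulson}). Without lines 3
  and 4, it is in-place Gaussian elimination.}]
sample := []; A := K
for j in range(n):
  if Bernoulli($A_j$): sample.append(j)
  else: $A_j := A_j - 1$
  $A_{[j+1:n],\,j} := A_{[j+1:n],\,j} \,/\, A_j$
  $A_{[j+1:n]} := A_{[j+1:n]} - A_{[j+1:n],\,j}\,A_{j,\,[j+1:n]}$
return sample, A
\end{lstlisting}

We begin with two known evaluations of $\det(K - \mathds{1}_{S^c})$ and prove
both. The first is the usual likelihood formula (see, e.g., Lemma~1 of
\cite{Brunel}). The second is observed in \cite{Poulson}, where it is used
after the sampling theorem has been established.

\begin{prop}
\label{likelihood}
If $\mathbf{Y} \sim \DPP(K)$ and $S \subseteq [n]$, then
$\mathbb{P}[\mathbf{Y} = S] = |\det(K - \mathds{1}_{S^c})|$.
\end{prop}
\begin{proof}
Let $y_i$ and $c_i$ be the indicators of $i \in \mathbf{Y}$ and of
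$i \notin S$. The product $\prod_i (y_i - c_i)$ equals $(-1)^{|S^c|}$ if
$\mathbf{Y} = S$ and vanishes otherwise. Expanding it and taking expectations
gives
\[
  (-1)^{|S^c|}\, \mathbb{P}[\mathbf{Y} = S]
  = \sum_{T \subseteq [n]} \det(K_T) \prod_{i \notin T} (-c_i)
  = \det(K - \mathds{1}_{S^c}),
\]
where the last step is the linearity of the determinant in each row.
\end{proof}

\begin{prop}
\label{pivots}
Suppose that the decisions in Algorithm~\ref{alg}, however they are made,
select the set $S$ and that no $u_j$ is zero. Then
$\prod_j u_j = \det(K - \mathds{1}_{S^c})$.
\end{prop}
\begin{proof}
Before iteration $j$, the entry $A_j$ is only subtracted from, and it affects
no other entry. All subtractions in line~4 can therefore be moved to the start.
What remains is Gaussian elimination on $K - \mathds{1}_{S^c}$, with pivots
$u_j$.
\end{proof}

\begin{theorem}[Factorization-based DPP sampling; Theorem 2 of \cite{Poulson}]
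\label{main}
Let $K \in \mathbb{C}^{n \times n}$ be any marginal kernel, not necessarily
Hermitian. Almost surely, Algorithm~\ref{alg} has $p_j \in [0,1]$ and
$u_j \ne 0$ for all $j$. Its sample is distributed as $\DPP(K)$, and the
likelihood of that sample is $\prod_j |u_j|$. The algorithm takes
$\frac{2}{3} n^3 + O(n^2)$ arithmetic operations, which can be reduced to
$\frac{1}{3} n^3 + O(n^2)$ when $K$ is Hermitian.
\end{theorem}
\begin{proof}
Let $\mathbf{Y} \sim \DPP(K)$. As we do not yet know that $p_j \in [0,1]$, run
the algorithm keeping $j$ with probability $|p_j| / z_j$, where
\[
  z_j = |p_j| + |1 - p_j|.
\]
By the triangle inequality $z_j \ge 1$, with equality exactly when
$p_j \in [0,1]$. Whichever decision is taken has probability $|u_j| / z_j$. So
a zero pivot is almost surely never chosen, and the output has some probability
distribution $q$.

A set $S$ with $q(S) > 0$ determines the run which returns it, and for this run
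Propositions~\ref{pivots} and~\ref{likelihood} give
\begin{equation}
\label{key}
  q(S) = \prod_{j} \frac{|u_j|}{z_j}
  \;\le\; \prod_{j} |u_j|
  = |\det(K - \mathds{1}_{S^c})|
  = \mathbb{P}[\mathbf{Y} = S].
\end{equation}
Thus $q(S) \le \mathbb{P}[\mathbf{Y} = S]$ for every $S$, trivially so if
$q(S) = 0$. Both sides sum to one, so they are equal for every $S$. Equality in
\eqref{key} forces every $z_j$ to be $1$, and so every $p_j$ to lie in $[0,1]$,
on each run of positive probability. Our coins were therefore the
Bernoulli$(p_j)$ coins of Algorithm~\ref{alg} itself. Its output has the
distribution of $\mathbf{Y}$, and \eqref{key} is the likelihood claim.

It remains to count operations. An iteration with an $m \times m$ trailing
block takes $2m^2 + O(n)$ of them, and the sum over $m < n$ is
$\frac{2}{3} n^3 + O(n^2)$. If $K$ is Hermitian, each update subtracts
$v v^H / u_j$, where $v$ is the column below the pivot before scaling and $u_j$
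is real. The trailing blocks stay Hermitian, so only their lower triangles need
to be computed, which halves the leading term.
\end{proof}

The proof treats all kernels alike, including those for which $K$ or $I - K$ is
singular, some sets have probability zero, or some $p_j$ equals $0$ or $1$.

It also covers the diagonal pivoting suggested in \cite{Poulson}. If the next
index is chosen as a function of the earlier decisions, then $S$ still
determines the run. A symmetric permutation does not change the determinant, so
\eqref{key} holds as written.

\section{Conclusions}
The correctness of the $LU$-based DPP sampler was reduced to the single
inequality \eqref{key}. Compared with the conditional-kernel proof, the
argument has no conditioning formulae and no inductive invariant, and it does
not need the closure of DPPs under conditioning. Compared with the proof by
ratios of marginals, it retains the likelihood formula but applies it only to
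the full ground set. The marginals of partial samples, the identification of
pivots with ratios of minors, and the chain rule for the DPP are all replaced
by $|p| + |1-p| \ge 1$.

The fact on which those proofs rest now comes as a consequence. The sampler
keeps $j$ with probability $p_j$ given its earlier decisions, and its output is
distributed as $\DPP(K)$. Hence $p_j$ is the corresponding conditional
probability of the DPP.

\end{document}
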